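# Existence and Stability of the Ergodic State in Dilute Batch Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rigorous analysis of the dilute batch minority game with random external information. The number $N$ of agents tends to infinity before time does, and the mean number of neighbours is at least $(\log N)^2$. We prove Galla's effective agent process and show that the limiting game has an ergodic stationary state if and only if $\alpha\ge\alpha_c$, an explicit function of the connectivity and symmetry of the network. This state is then the only stationary state. For $\alpha>\alpha_c$ it is stable against small perturbations that are independent of the disorder. For symmetric dilution $\alpha_c$ is the AT-line, and time averages converge on and above it. For asymmetric dilution $\alpha_c$ lies strictly above the previously proposed memory-onset line, and in an explicit interval below $\alpha_c$ time averages never converge. For uncorrelated dilution, where no transition had been predicted, this interval is all of $(0,\alpha_c)$. In the asymmetric case we prove convergence from general starts only above a second line $\alpha_1\ge\alpha_c$.

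## 1. Introduction

In the minority game (MG) [1], $N$ traders repeatedly choose between two actions and try to end up in the smaller group. Each trader holds fixed random strategies, which prescribe an action for each of $P$ public signals, and plays the strategy with the best record. Replica [2] and generating functional [3] calculations predict that the fully connected game is ergodic when $P/N$ exceeds $\alpha_*=0.3374\ldots$. Heimel and De Martino [4] found a second kind of transition in games with market impact, where memory appears while the susceptibility stays finite.

Galla [5] placed the batch MG on a random network with link probability $c$ and correlation $\Gamma$ between opposite links. The control parameter is then $\alpha=P/(cN)$. He derived an effective agent process and, assuming ergodicity, equations for its stationary state. Following [4], he located the end of the ergodic phase on a memory-onset (MO) line. This line agrees with the de Almeida–Thouless (AT) line for $\Gamma=1$ and is absent for $\Gamma=0$. These calculations are not rigorous.

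In later work on replicators with diluted Hebbian couplings, Galla [6] applied the linear stability analysis of Opper and Diederich [7]. He observed that for asymmetric dilution an instability precedes the MO-line. His condition [6, Eq. (37)] is the counterpart of our condition $\lambda=1$ below, and it is the closest precedent for the line found here. Ageing in logarithmic time was derived, also non-rigorously, for a related population model in [8].

Rigorous finite-time limits are known for iterations on several matrix ensembles [9–12]. Long-time results for other dynamics appear in [11, 13]. We know of no published rigorous treatment of the dilute MG. Its couplings form a masked sample covariance matrix, its decision rule is discontinuous, and for $\Gamma<1$ it has no energy function.

We show that for $0\le c<1$ and $0\le\Gamma\le1$ the critical line is

$$\alpha_c=\frac{\alpha_*}{(1+\Gamma)(1-c)\chi_c^3},\qquad\text{where }\chi_c>0\text{ solves}\quad \frac{c}{(1+\chi_c)^2}+1-c=(1+\Gamma)(1-c)\chi_c. \tag{1}$$

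Theorem 1 constructs the limit $N\to\infty$ of the game. For this limit we prove the following, with two further explicit lines $\alpha_0\le\alpha_c\le\alpha_1$.

- An ergodic state exists exactly when $\alpha\ge\alpha_c$ (Theorem 2). There is then no other stationary state (Theorem 4).
- For $\alpha>\alpha_c$ this state is stable against small perturbations independent of the disorder (Theorem 3).
- It attracts the time averages of all runs if $\alpha>\alpha_1$, or if $\Gamma=1$ and $\alpha\ge\alpha_c$ (Theorems 3 and 5).
- For $\alpha_0\le\alpha<\alpha_c$ there is no stationary state, and every run ages (Theorems 4 and 6). This interval is non-empty whenever $\Gamma<1$.

The phase boundary of [5] is thus confirmed for $\Gamma=1$ and corrected for every $\Gamma<1$.

Several tools are borrowed. The tree expansion follows [10], and the limit space is a form of the Gaussian calculus of [9, 14]. The overlap recursion is Bolthausen's [15]. The batch MG is an instance of fictitious play, whose convergence is known for potential games [16] and for monotone problems in finite dimension [17]. The Lyapunov function in Section 3.3 is the Fenchel coupling of [18].

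## 2. Model definitions

Agent $i\in\{1,\dots,N\}$ has two strategies with independent uniform entries $R_{i1}^\mu,R_{i2}^\mu\in\{-1,1\}$, $\mu=1,\dots,P$. Put $\xi_i^\mu=(R_{i1}^\mu-R_{i2}^\mu)/2$ and $\omega_i^\mu=(R_{i1}^\mu+R_{i2}^\mu)/2$.

The network is independent of the strategies. We set $c_{ii}=1$. The pairs $(c_{ij},c_{ji})\in\{0,1\}^2$, $i<j$, are independent, with means $c_N$ and covariance $\Gamma c_N(1-c_N)$. The score differences obey

$$q_i(t+1)=q_i(t)-\frac2N\sum_j\frac{c_{ij}}{c_N}\sum_\mu\xi_i^\mu\big(\xi_j^\mu s_j(t)+\omega_j^\mu\big),\qquad s_j(t)=\operatorname{sgn}q_j(t), \tag{2}$$

with $\operatorname{sgn}0=1$. Throughout we assume

$$c_N\to c\in[0,1),\qquad c_NN\ge(\log N)^2,\qquad P/(c_NN)\to\alpha>0,\qquad \Gamma\in[0,1].$$

This includes extreme dilution, $c=0$.

A start is *ordinary* if the $q_i(0)$ are i.i.d., square integrable and independent of the disorder. Zero initial scores are an example. We write such $q_i(0)$ as a fixed function of an independent standard Gaussian *seed* $g_i$.

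We abbreviate

$$\kappa=\alpha c,\quad \beta=\alpha(1-c),\quad \gamma=\Gamma+\Gamma^2,$$

$$R(x)=\frac{\kappa}{1+x}+\beta(1-\Gamma x),\qquad S(x)=\frac{\kappa}{(1+x)^2}+\beta,$$

and $\operatorname{cl}(x)=\max(-1,\min(1,x))$. Constants $C$ depend only on $\alpha,c,\Gamma$.

## 3. Dynamics

### 3.1 Thermodynamic limit and single effective agent process

Let $A_{\mu i}=\sqrt{2/N}\,\xi_i^\mu$, $B_{\mu i}=\sqrt{2/N}\,\omega_i^\mu$, $W=A^TA$ and $W'=A^TB$. Let $\epsilon_{ij}=c_{ij}/c_N-1$ for $i\ne j$, and $\epsilon_{ii}=0$. Define the masked matrices $M_{ij}=\epsilon_{ij}W_{ij}$ and $M'_{ij}=\epsilon_{ij}W'_{ij}$, and put $\Lambda=(c_N^{-1}-1)\operatorname{diag}W$. Since $\xi_i^\mu\omega_i^\mu=0$, rule (2) reads

$$q^N(t+1)=q^N(t)-(W+M+\Lambda)s^N(t)-(W'+M')\mathbf 1. \tag{3}$$

**The limit space.** Let $\mathcal F_0$ be generated by one standard Gaussian $g_0$. Write $\mathcal H_k=L^2(\mathcal F_k)$, $\tilde{\mathcal H}_k=\mathcal H_k\oplus\mathbb R$ and $\tilde{\mathcal H}_{-1}=0$. Given $\mathcal F_k$, choose an orthonormal basis of $\tilde{\mathcal H}_k\ominus\tilde{\mathcal H}_{k-1}$. To each basis vector $b$ attach two new independent standard Gaussians $V_0b,V_1b$, and adjoin them to $\mathcal F_k$ to form $\mathcal F_{k+1}$.

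Put $\mathcal H=L^2(\bigvee_k\mathcal F_k)$ and $\tilde{\mathcal H}=\mathcal H\oplus\mathbb R$. We identify $\mathcal H$ with $\mathcal H\oplus0$, write $\pi$ for the projection onto it, and set $\tilde x=(x,1)$.

The maps $V_0,V_1$ extend to isometries of $\tilde{\mathcal H}$ with orthogonal ranges. The sum $\mathcal N\subset\mathcal H$ of these ranges consists of centred, jointly Gaussian variables. The projection onto $\mathcal N$ is $\Pi=V_0V_0^*+V_1V_1^*$. Define bounded operators

$$\mathcal A=\sqrt\kappa+V_1^*,\quad Z=V_1\mathcal A+\sqrt\beta V_0,\quad \mathcal B=\sqrt\kappa\mathcal A+\beta+\Gamma\sqrt\beta V_0^*,\quad \mathcal J=Z+\pi\mathcal B. \tag{4}$$

Equivalently $\mathcal J=\mathcal W+\mathcal M+\beta\pi$, where $\mathcal W=(V_1+\sqrt\kappa\pi)\mathcal A$ and $\mathcal M=\sqrt\beta(V_0+\Gamma\pi V_0^*)$.

Let $u(x)=-\mathcal J\tilde x$. A *run* is a sequence in $\mathcal H$ with

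$$q(t+1)=q(t)+u(s(t)),\qquad s(t)=\operatorname{sgn}q(t). \tag{5}$$

**Relation to finite $N$.** An *expression* $e$ is a formula built from $\mathbf 1$ and the seed vector. The allowed operations are linear combinations, entrywise products, and the maps $(x,a)\mapsto Wx+aW'\mathbf 1$ and $(x,a)\mapsto Mx+aM'\mathbf 1$ with $a\in\mathbb R$. An expression defines a vector $e^N\in\mathbb R^N$. Using $1,g_0,\mathcal W,\mathcal M$ instead gives its *value* $e^\infty\in\mathcal H$.

**Lemma 1.** *For every expression, $N^{-1}\sum_ie_i^N\to\mathbb Ee^\infty$ in probability.*

*Proof.* By linearity we may take $e$ to be a monomial. Its average is a sum over agent indices on a tree with $n$ edges, labelled $W,W',M,M'$, and with powers of seeds at the vertices. Let $n_m$ of the edges be masked. Give each edge a midpoint carrying its index $\mu$, so that each half-edge carries an entry of $A$ or $B$.

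Group the terms according to which indices coincide. Consider a class with $n_a$ distinct agents, $n_p$ distinct midpoints and $n_d$ distinct unordered masked pairs. Its expectation vanishes unless every pair $(\mu,i)$ and every masked pair that occurs does so at least twice. A masked pair occurring $k\ge2$ times contributes $O(c_N^{1-k})$. The class therefore contributes

$$O\big(N^{n_a-1-n}P^{n_p}c_N^{\,n_d-n_m}\big)=O\big(c_N^{\,n_d+n-n_m+1-n_a}\,(c_NN)^{n_a+n_p-1-n}\big). \tag{6}$$

The graph on the agents is connected and has at most $n_d+n-n_m$ edges, so the exponent of $c_N$ is non-negative. The graph on agents and midpoints is connected and has at most $n$ edges. Hence (6) tends to zero unless this graph is a tree with every edge used exactly twice.

In such a tree, masked edges on a pair $\{i,j\}$ share their midpoint $\mu$. So there are exactly two of them, and they exhaust the edges $\mu i$ and $\mu j$. No other edge has midpoint $\mu$: otherwise no original edge would join the two branches at $\mu$ containing $i$ and $j$ to the remaining agents.

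The limiting weight of the class is thus zero if some $A$ is paired with a $B$. Otherwise it is the product of the seed moments and of

- $\beta$ for each equally directed masked pair,
- $\Gamma\beta$ for each oppositely directed masked pair,
- $\kappa$ for each remaining midpoint.

For the second moment, take two copies of the tree and replace $1$ by $2$ in the exponents of (6). Classes in which the copies share an index are connected and contribute $O(1/(c_NN))$. The other classes factorise asymptotically, so the variance tends to zero.

Now consider a Gaussian model. Let $A,B,X,X'$ be independent with i.i.d. $N(0,1/N)$ entries. Put $M=\sqrt\beta(a_1X+a_2X^T)$ and $M'=\sqrt\beta X'$, where $a_1^2+a_2^2=1$ and $2a_1a_2=\Gamma$. The same count, without midpoints on the masked edges, leaves the same trees with the same weights. It therefore suffices to find the limit in this model.

We use [9, Theorem 2.10 and Appendix F]. Consider a fixed computation with independent Gaussian vectors, independent i.i.d. $N(0,1/N)$ matrices of proportional dimensions, their transposes, and entrywise polynomials. The theorem states that empirical moments converge almost surely to those given by the following rule. A matrix $X$ acts as $U_X+U_{X^T}^*$, where the variables $U_Xx$ are centred Gaussian with covariance $\lim N^{-1}x\cdot x'$. These families are independent of the initial vectors and of one another, with $X^T$ counted as a separate matrix. Adjoints refer to $\lim N^{-1}x\cdot x'$ and are computed by Gaussian integration by parts.

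For $\kappa>0$, identify $U_Ax+aB\mathbf 1$ isometrically with $\sqrt\kappa(x,a)$. Set $V_1=U_{A^T}$ and $V_0(x,a)=a_1U_Xx+a_2U_{X^T}x+aX'\mathbf 1$. Then $Ax+aB\mathbf 1$ becomes $\mathcal A(x,a)$, and $A^T$ becomes $V_1+\sqrt\kappa\pi$. On polynomials in $g_0$ and the $V_0,V_1$ variables, $U_X^*=a_1\pi V_0^*$ and $U_{X^T}^*=a_2\pi V_0^*$. This yields $\mathcal W$ and $\mathcal M$.

For $\kappa=0$, trees with an unmasked edge have weight zero. Their value is also zero, since no $V_1$ variable is ever created and so $\mathcal W=V_1V_1^*$ annihilates all values. The other trees involve only $X$ and $X'$ and are covered as above. ∎

Let $\|x\|_N^2=N^{-1}\sum_ix_i^2$. We write $x^N\simeq x$ if for each $\varepsilon>0$ there is an expression with $\|x-e^\infty\|<\varepsilon$ and $\mathbb P(\|x^N-e^N\|_N<\varepsilon)\to1$.

**Lemma 2.** *Suppose $x^N\simeq x$.*

*(a) The empirical law of $x^N$ converges in probability to the law of $x$, weakly and with second moments. This holds jointly for finitely many such vectors.*

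*(b) If $\mathbb P(x=0)=0$, then $\operatorname{sgn}x^N\simeq\operatorname{sgn}x$.*

*(c) $(W+M+\Lambda)x^N+(W'+M')\mathbf 1\simeq\mathcal J\tilde x$.*

*Proof.* Let $\mathcal D_0$ be the polynomials in $g_0$. Let $\mathcal D_{k+1}$ be the polynomials in $g_0$ and the variables $V_0y,\sqrt\kappa V_1y$ with $y\in\mathcal D_k\oplus\mathbb R$. Integration by parts gives $V_j^*\mathcal D_0=0$ and $V_j^*\mathcal D_{k+1}\subset\mathcal D_k\oplus\mathbb R$. Hence $\mathcal Wy-\sqrt\kappa V_1y$ and $\mathcal My-\sqrt\beta V_0y$ lie in $\mathcal D_k$. By induction, the set of values is $\mathcal D=\bigcup_k\mathcal D_k$.

Each value is therefore a polynomial in jointly Gaussian values. By Lemma 1 the same polynomial relation holds at finite $N$, up to an error of vanishing norm. Also by Lemma 1, the empirical law of the Gaussian family converges with all moments. This proves (a) for expressions, and approximation gives it in general.

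The closure of $\mathcal D$ is the $L^2$ space of the $\sigma$-field generated by $\mathcal D$, so it contains $\operatorname{sgn}x$. By (a), $\|\operatorname{sgn}x^N-e^N\|_N\to\|\operatorname{sgn}x-e^\infty\|$ for every $e$. This proves (b).

For (c), Hoeffding's inequality gives $\|\Lambda-\beta\|\to0$ in probability. It remains to bound $\|A\|$ and $\|M\|$. Let $Y$ be a symmetric $n\times n$ matrix with independent centred entries bounded by $\sigma_*$, whose variances sum to at most $\sigma^2$ in each row. By [19, Corollary 3.12 and Remark 3.13],

$$\mathbb P(\|Y\|>C\sigma+t)\le ne^{-t^2/(C\sigma_*^2)}.$$

Applied to the symmetric dilation of $A$, this gives $\|A\|\le C$ with probability tending to one.

Next condition on the strategies. With probability tending to one, Hoeffding's inequality gives $|W_{ij}|/c_N\le C/\sqrt{\log N}$ for all $i\ne j$. Moreover $\sum_jW_{ij}^2/c_N\le\|A\|^2W_{ii}/c_N\le C$. The same bound, applied to the dilations of the two triangular parts of $M$, gives $\|M\|\le C$ with probability tending to one. ∎

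**Theorem 1.** *For an ordinary start and every fixed $t$, we have $q^N(t)\simeq q(t)$ and $s^N(t)\simeq s(t)$, where $q$ is the run from the corresponding $q(0)\in\mathcal H_0$. This run is the effective agent process of [5]:*

$$q(t+1)=q(t)-\sum_{t'\le t}\big[\kappa(1+G)^{-1}+\beta-\Gamma\beta G\big]_{tt'}s(t')+\eta(t). \tag{7}$$

*The noise $\eta$ is centred Gaussian and independent of $q(0)$. Its covariance is $\kappa(1+G)^{-1}\Sigma(1+G^T)^{-1}+\beta\Sigma$, where $\Sigma_{tt'}=1+\mathbb Es(t)s(t')$. The entry $G_{tt'}$ is the derivative of $\mathbb Es(t)$ with respect to a shift of $\eta(t')$ in (7).*

*Proof.* Put $\mathcal K_{-1}=0$, $\mathcal K_t=\mathcal K_{t-1}+\mathbb R\tilde s(t)$ and $\mathcal E_t=\sigma(g_0,Z\mathcal K_{t-1})$. We show by induction that $q(t)$ is $\mathcal E_t$-measurable and that $\tilde s(t)\notin\mathcal K_{t-1}$. Both hold at $t=0$.

Assume them up to time $t$. Elements of $\mathcal N$ orthogonal to $Z\mathcal K_{t-1}$ are independent of $\mathcal E_t$, so $\Pi s(t)\in Z\mathcal K_{t-1}$. The map $Z$ is injective, since $\|Zx\|^2=\|\mathcal Ax\|^2+\beta\|x\|^2$. Hence $\Pi x=-ZGx$ defines a triangular linear map $G:\mathcal K_t\to\mathcal K_{t-1}$. Applying $V_0^*$ and $V_1^*$ gives, on $\mathcal K_t$,

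$$V_0^*=-\sqrt\beta G,\qquad \mathcal A=\sqrt\kappa(1+G)^{-1},\qquad \mathcal B=\kappa(1+G)^{-1}+\beta-\Gamma\beta G. \tag{8}$$

Thus $q(t+1)+Z\tilde s(t)$ is $\mathcal E_t$-measurable. So $q(t+1)$ is $\mathcal E_{t+1}$-measurable, and given $\mathcal E_t$ it is a non-degenerate Gaussian. In particular $q(t+1)\ne0$ almost surely, and $s(t+1)$ is not $\mathcal E_t$-measurable. This completes the induction.

Write $G\tilde s(t)=\sum_{t'<t}G_{tt'}\tilde s(t')$ and $\eta(t)=-Z\tilde s(t)$. Then (8) gives (7) and the covariance. The $G_{tt'}$ are the regression coefficients of $s(t)$ on the non-degenerate Gaussian vector $\eta$. Differentiating its density identifies them with the responses.

Finally, the claims about finite $N$ hold at $t=0$ by the law of large numbers. They propagate by Lemma 2(b) and (c). ∎

### 3.2 Stationary state

A *state* is an element $\phi\in\mathcal H$ with $|\phi|\le1$. The time averages $\phi_T=T^{-1}\sum_{t<T}s(t)$ of a run are states, and $q(T)=q(0)+Tu(\phi_T)$. Define the *gap*

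$$\Delta(\phi)=\mathbb E|u(\phi)|-\langle\phi,u(\phi)\rangle=\max_{|\phi'|\le1}\langle\phi'-\phi,u(\phi)\rangle .$$

It is non-negative and Lipschitz on states.

We call $\phi$ *stationary* if $\Delta(\phi)=0$. This says that every agent whose score drifts is frozen in the direction of the drift. A stationary state is *ergodic* if

$$\Pi\phi=-\chi Z\tilde\phi\qquad\text{for some }\chi\ge0\text{ with }R(\chi)>0. \tag{9}$$

In words, the mean action responds only to the persistent noise $-Z\tilde\phi$, with susceptibility $\chi$. The condition $R>0$ is also imposed in [5]. Corollary 1 relates (9) to the assumptions made there.

**Lemma 3.** *For any run and $0<h\le1$, with $T'=\lceil(1+h)T\rceil$,*

$$\Delta(\phi_T)\le Ch^{-1}\|\phi_{T'}-\phi_T\|+Ch+2\|q(0)\|/T .$$

*In particular, if $\phi_T$ converges, its limit is stationary.*

*Proof.* For $T\le t<T'$ we have $\|q(t)/t-u(\phi_T)\|\le Ch+\|q(0)\|/T$. Since $x\operatorname{sgn}y\ge|x|-2|x-y|$,

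$$\langle s(t)-\phi_T,u(\phi_T)\rangle\ge\Delta(\phi_T)-Ch-2\|q(0)\|/T.$$

The average of $s(t)-\phi_T$ over these $t$ is $\frac{T'}{T'-T}(\phi_{T'}-\phi_T)$, which gives the inequality. For the last claim let $T\to\infty$ and then $h\to0$. ∎

Let $g$ be standard Gaussian with density $\psi$. For $\zeta>0$ put

$$p=\mathbb P(|g|<\zeta),\quad Q=\mathbb E\operatorname{cl}(g/\zeta)^2,\quad m=\zeta^2(1+Q),\quad D=\zeta(2-p)-2\psi(\zeta).$$

Direct calculation gives $m=p+\zeta D$, $D'=2-p$ and $m'=2\zeta(2-p)$. So $D$ has a single zero $\zeta_*$, and we define $\alpha_*=p(\zeta_*)=0.3374\ldots$. Moreover

$$(p^2/m)'=-2pD\,(p-2\zeta\psi)/m^2,\qquad p-2\zeta\psi=\mathbb E[g^2;|g|<\zeta]>0 .$$

Hence $p^2/m$ increases on $(0,\zeta_*]$ and decreases afterwards, and

$$p^2/m\le\alpha_*. \tag{10}$$

The stationary equations of [5] are

$$\chi R(\chi)=p(\zeta),\qquad S(\chi)\,m(\zeta)=R(\chi)^2,\qquad \chi,\zeta>0. \tag{11}$$

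For a solution we put $\lambda=\chi S(\chi)/R(\chi)=p/m$.

**Lemma 4.** *System (11) has at most one solution, and it has one if $\alpha\ge\alpha_c$. Its $\chi$ decreases strictly with $\alpha$. The conditions $\alpha>\alpha_c$, $\chi<\chi_c$, $\zeta>\zeta_*$ and $\lambda<1$ are equivalent, and so are the corresponding equalities.*

*Proof.* The functions $r=R/\alpha$ and $\sigma=S/\alpha$ do not depend on $\alpha$. They satisfy

$$r(x)-x\sigma(x)=\sigma(x)-(1+\Gamma)(1-c)x,\qquad (xr(x))'=\sigma(x)-2\Gamma(1-c)x. \tag{12}$$

Take $\chi$ as the parameter, in the interval where $\chi>0$ and $r(\chi)>0$. By (12), $1/\lambda=1+1/\chi-(1+\Gamma)(1-c)/\sigma(\chi)$. So $\lambda$ increases strictly from $0$ and equals $1$ at $\chi_c$.

The function $p/\zeta$ decreases strictly. The function $m/\zeta$ increases, because $\zeta m'\ge2\zeta^2\ge m$. Thus $p/m$ decreases strictly from $\infty$ to $0$, and it equals $1$ at $\zeta_*$. The equation $p/m=\lambda$ therefore determines $\zeta$ as a continuous, strictly decreasing function of $\chi$. The remaining equation reads

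$$\alpha=\frac{p}{\chi r(\chi)}=\frac{p^2/m}{\chi^2\sigma(\chi)}.$$

For $\chi\le\chi_c$ the first form decreases strictly from $\infty$, by (12). For $\chi\ge\chi_c$ the second form decreases strictly, since $\zeta\le\zeta_*$ and $x^2\sigma(x)$ increases. The value at $\chi_c$ is (1). ∎

**Theorem 2.** *An ergodic state exists if and only if $\alpha\ge\alpha_c$, and it is then unique. It has the form*

$$\phi^*=\operatorname{cl}(z),\qquad v:=u(\phi^*)=R(\chi)(z-\phi^*),$$

*where $z\in\mathcal N$ has variance $\zeta^{-2}$ and $(\chi,\zeta)$ solves (11). In particular $\|\phi^*\|^2=Q$, and the frozen fraction is $\mathbb P(v\ne0)=1-p$.*

*More generally, suppose that states $\phi^n$ satisfy*

$$\Delta(\phi^n)\to0,\qquad \Pi\phi^n+\chi Z\tilde\phi^n\to0 \tag{13}$$

*for some $\chi\ge0$ with $R(\chi)>0$. Then $\alpha\ge\alpha_c$ and $\phi^n\to\phi^*$.*

*Proof.* Let $Z_\chi=\sqrt\kappa V_1/(1+\chi)+\sqrt\beta V_0$, so that $\|Z_\chi x\|^2=S(\chi)\|x\|^2$. Write $R=R(\chi)$.

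*The overlap map.* Given a solution of (11), the map $\Phi(x)=\operatorname{cl}(-Z_\chi\tilde x/R)$ preserves the sphere $\|x\|^2=Q$ in $\mathcal H$. Let $a_j$ be the coefficients of $\operatorname{cl}(g/\zeta)$ in the orthonormal Hermite basis. On the sphere,

$$\langle\Phi x,\Phi y\rangle=f(\langle x,y\rangle),\qquad f(\rho)=\sum_{j\ge1}a_j^2\Big(\frac{1+\rho}{1+Q}\Big)^j .$$

The function $f$ is increasing and strictly convex on $[-1,Q]$. It satisfies $f(Q)=Q$ and $f'(Q)=p/m=\lambda$.

*Existence.* If $\alpha\ge\alpha_c$, then $\lambda\le1$, so $f(\rho)>\rho$ for $\rho<Q$. The iterates $f^k(-1)$ therefore tend to $Q$. The nested images of the sphere under $\Phi^k$ have diameters tending to zero, so $\Phi$ has a fixed point $\phi^*$.

Put $z=-Z_\chi\tilde\phi^*/R$. Integration by parts gives $\Pi\phi^*=pz=-\chi Z_\chi\tilde\phi^*$. Applying $V_1^*$ and $V_0^*$ gives $\mathcal A\tilde\phi^*=\sqrt\kappa\tilde\phi^*/(1+\chi)$ and $V_0^*\phi^*=-\chi\sqrt\beta\tilde\phi^*$. Hence $Z\tilde\phi^*=Z_\chi\tilde\phi^*$ and $\mathcal B\tilde\phi^*=R\tilde\phi^*$. So $u(\phi^*)=R(z-\phi^*)$, and $\phi^*$ is ergodic.

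*Consequences of (13).* It suffices to argue along subsequences on which $\|\phi^n\|$ converges. Applying $V_1^*$ and $V_0^*$ to (13) gives

$$u(\phi^n)=R(z_n-\phi^n)+o(1),\qquad z_n=-Z_\chi\tilde\phi^n/R.$$

Test the gap with $\phi'=\operatorname{cl}(z_n)$. Since $(\phi'-\phi^n)(z_n-\phi')\ge0$, we get $\Delta(\phi^n)\ge R\|\phi'-\phi^n\|^2-o(1)$. Thus $\phi^n-\operatorname{cl}(z_n)\to0$.

Taking norms, and applying $\Pi$, shows that $\chi$ and $\zeta=\lim1/\|z_n\|$ solve (11). After rescaling by factors tending to $1$, the $\phi^n$ lie on the sphere and $\phi^n-\Phi\phi^n\to0$.

If $\lambda\le1$, every limit point of $\langle\phi^n,\phi^*\rangle$ is a fixed point of $f$ and so equals $Q$. Hence $\phi^n\to\phi^*$.

It remains to exclude $\lambda>1$. In that case $f(\rho)<\rho$ for some $\rho\in(0,Q)$. For $x$ on the sphere write $x_k=\mathbb E[x|\mathcal F_k]$. By construction, $Z_\chi\tilde x$ is independent of $\mathcal F_0$. Also $Z_\chi\tilde x_k$ is $\mathcal F_{k+1}$-measurable, while $Z_\chi(x-x_k)$ is independent of $\mathcal F_{k+1}$. Therefore

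$$\mathbb E[\Phi x|\mathcal F_0]=0,\qquad \|\mathbb E[\Phi x|\mathcal F_{k+1}]\|^2=f(\|x_k\|^2).$$

If $\|x-\Phi x\|\le\sqrt\rho-\sqrt{f(\rho)}$, induction gives $\|x_k\|^2\le\rho$ for all $k$. This contradicts $x_k\to x$. So $\phi^n-\Phi\phi^n\to0$ is impossible. ∎

**Corollary 1.** *Let $\alpha<\alpha_c$. No run from an ordinary start has both of the following properties:*

1. *The time averages $\phi_T$ converge in $\mathcal H$.*
2. *As $t\to\infty$, the sequence $(G_{t,t-\tau})_{\tau\ge1}$, extended by zero, converges in $\ell^1$ to a sequence whose sum $\chi$ satisfies $\chi\ge0$ and $R(\chi)>0$.*

Property 2 is a precise form of the three assumptions of [5]: time-translation invariance, finite integrated response and weak long-term memory.

*Proof.* Property 1 and Lemma 3 give $\Delta(\phi_T)\to0$. Property 2 gives

$$\Pi\phi_T=-\frac1T\sum_{t<T}\sum_{\tau\le t} G_{t,t-\tau}Z\tilde s(t-\tau)=-\chi Z\tilde\phi_T+o(1).$$

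So (13) holds, contrary to Theorem 2. ∎

### 3.3 Stability of the ergodic state

Fickle agents keep switching, so the actions $s(t)$ do not approach $\phi^*$. The next lemma deals with this by averaging over a suitably chosen time scale.

**Lemma 5.** *Let $\alpha\ge\alpha_c$ and $\mu>0$. Suppose that*

$$\langle x-\phi^*,u(x)\rangle\le-\mu\|x-\phi^*\|^2 \tag{14}$$

*for every convex combination $x$ of $s(0),\dots,s(T-1)$. Then*

$$\mu\|\phi_T-\phi^*\|^2\le\frac{\mathbb E[\,|q(0)|-\phi^*q(0)\,]}{T}+\frac{C}{\sqrt{\log(T+1)}}.$$

*Proof.* Interpolate $q$ linearly, and let $w=\dot q$, so that $\|w(t)\|\le C$. For an interval $I$ let $s_I$ be the average of $s(\lfloor t\rfloor)$ over $I$. The chord $\bar q$ of $q$ on $I$ has slope $w_I=u(s_I)$. Put $d_I=\sup_I|q-\bar q|$.

Outside the first unit of time in $I$, a mismatch $s(\lfloor t\rfloor)\ne\operatorname{sgn}\bar q(t)$ forces $|\bar q(t)|\le d_I+|w_I|$. If $w_I\ne0$, mismatches therefore occupy time at most $3+2d_I/|w_I|$. The increment of $|q|$ over $I$ equals $\int_Iw_I\operatorname{sgn}\bar q$, so it is at most

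$$|I|\,s_Iw_I+4d_I+6|w_I|. \tag{15}$$

Divide $[0,T]$ into $2^j$ equal intervals, and let $w_j$ equal $w_I$ on each of them. The differences $w_{l+1}-w_l$ are orthogonal. Hence the numbers $b_l^2=T^{-1}\int_0^T\|w_{l+1}-w_l\|^2dt$ have sum at most $C$.

The primitive of $w_{l+1}-w_l$ vanishes at the division points of level $l$. On an interval $I$ of level $j\le l$ it is therefore bounded by $(T2^{-l})^{1/2}(\int_I|w_{l+1}-w_l|^2)^{1/2}$. Summing over $l\ge j$ and using Cauchy–Schwarz over the intervals of level $j$,

$$\mathbb E\sum_Id_I\le T\sum_{l\ge j}2^{(j-l)/2}b_l .$$

As a sequence in $j$, the last sum has $\ell^2$ norm at most $C$. It is thus at most $C/\sqrt{\log(T+1)}$ for some $j$ with $2^j\le\sqrt T$. For this $j$ we also have $\mathbb E\sum_I|w_I|\le C\sqrt T$.

Sum (15) over $I$, subtract the increment of $\phi^*q$, and take expectations. Since $|q(T)|-\phi^*q(T)\ge0$,

$$0\le\mathbb E[\,|q(0)|-\phi^*q(0)\,]+\sum_I|I|\,\langle s_I-\phi^*,u(s_I)\rangle+\frac{CT}{\sqrt{\log(T+1)}}.$$

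Now apply (14) and Jensen's inequality. ∎

Let $\chi_1$ be the positive root of

$$\frac{c}{(1+x)(1+2x)}+1-c=(1+\gamma)(1-c)x. \tag{16}$$

Comparison with (1) gives $\chi_1\le\chi_c$. Let $\alpha_1\ge\alpha_c$ be the value of $\alpha$ at which (11) has $\chi=\chi_1$. For $c=\Gamma=0$ we have $\alpha_1=\alpha_c$.

In the ergodic state the scores grow with velocity $v$. Scores $Kv+\theta$ thus model that state at age $K$, after a kick $\theta$.

**Theorem 3.** *(a) If $\alpha>\alpha_1$, every run satisfies*

$$\|\phi_T-\phi^*\|^2\le C\Big(\frac{\|q(0)\|}{T}+\frac1{\sqrt{\log(T+1)}}\Big). \tag{17}$$

*(b) If $\alpha>\alpha_c$, there are $K_0,\varepsilon_0>0$ with the following property. Let $K\ge K_0$, and let $\theta\in\mathcal H_0$ satisfy $\|\theta\|\le\varepsilon_0K$. Then the run from $q(0)=Kv+\theta$ satisfies (17), with $\|\theta\|$ in place of $\|q(0)\|$.*

*Proof.* For a state $x$ write $\delta=x-\phi^*$ and $L=-\langle\delta,v\rangle\ge0$. By (4),

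$$-\langle\delta,u(x)\rangle=L+\|\mathcal A\delta\|^2+\beta\|\delta\|^2+(1+\Gamma)\sqrt\beta\,\langle\delta,V_0^*\delta\rangle. \tag{18}$$

**(a)** Let $\Psi(y)=\max_{|a|\le1}(ay-a^2/2)$. The function $\tau\mapsto\mathbb E\Psi(\sqrt\tau g)$ has derivative $p(\tau^{-1/2})/2$, so it is concave. For $y\in\mathcal N$ this gives

$$\langle x,z+y\rangle-\tfrac12\|x\|^2\le\mathbb E\Psi(z+y)\le\mathbb E\Psi(z)+p\langle z,y\rangle+\tfrac p2\|y\|^2 .$$

Here $\mathbb E\Psi(z)=\langle\phi^*,z\rangle-\frac12\|\phi^*\|^2$ and $p\langle z,y\rangle=\langle\phi^*,y\rangle$. Taking $y=\Pi\delta/p$ and using $p=\chi R$, we obtain

$$L\ge\frac{\|\Pi\delta\|^2}{2\chi}-\frac R2\|\delta\|^2 .$$

For $\delta\ne0$ put $k_j=\|V_j^*\delta\|/\|\delta\|$. Then (18), divided by $\|\delta\|^2$, is at least

$$(\sqrt\kappa-k_1)^2+\beta-(1+\Gamma)\sqrt\beta\,k_0+\frac{k_0^2+k_1^2}{2\chi}-\frac R2 .$$

The minimum over $k_0,k_1$ is

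$$\frac12\Big[\frac{\kappa}{(1+\chi)(1+2\chi)}+\beta-(1+\gamma)\beta\chi\Big],$$

which is positive for $\chi<\chi_1$. Lemma 5 now gives (17).

**(b)** The induction in Theorem 1 applies with $\mathcal K_{-1}=\mathbb R\tilde\phi^*$ and $G\tilde\phi^*=\chi\tilde\phi^*$. Indeed $\phi^*$ and $q(0)$ are functions of $g_0$ and $Z\tilde\phi^*$, and $s(0)\ne\phi^*$. So (8) holds on every $\mathcal K_t$.

Let $E_t$ be the event that $|z|>1$ and $s(t')\ne\phi^*$ for some $t'\le t$, with $E_{-1}=\emptyset$. We show by induction that $\mathbb P(E_t)\le\varepsilon$, for a small $\varepsilon$ chosen below. Assume $\mathbb P(E_{t-1})\le\varepsilon$.

*Step 1: a bound on $\Pi$.* Put $F=\{|z|\le1\}\cup E_{t-1}$. Every $x=(x',a)\in\mathcal K_{t-1}$ has $x'=a\operatorname{sgn}z$ outside $F$, so

$$\|x\|^2=\mathbb E[x'^2;F]+a^2(2-\mathbb P(F)).$$

Let $g\in\mathcal N$ have unit variance and correlation $\tau$ with $z$. By Cauchy–Schwarz,

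$$\frac{\langle x,g\rangle^2}{\|x\|^2}\le\mathbb E[g^2;F]+\frac{\mathbb E[g\operatorname{sgn}z;F^c]^2}{2-\mathbb P(F)}\le p-2\tau^2\zeta\psi(\zeta)+\frac{4\tau^2\psi(\zeta)^2}{2-p}+C\sqrt\varepsilon .$$

The two middle terms add up to $-2\tau^2\psi D/(2-p)$, which is non-positive because $\zeta>\zeta_*$. Hence $\|\Pi x\|^2\le(p+C\sqrt\varepsilon)\|x\|^2$ on $\mathcal K_{t-1}$.

*Step 2: a bound on the response.* Let $\nu$ be the operator norm of $G$ on $\mathcal K_{t-1}$. By (8), $\|\mathcal Ay\|\ge\sqrt\kappa\|y\|/(1+\nu)$ on this space. Thus $\|\Pi x\|^2=\|ZGx\|^2\ge S(\nu)\|Gx\|^2$, and Step 1 gives

$$\nu^2S(\nu)\le p+C\sqrt\varepsilon.$$

By (12), $p=\chi R(\chi)<\chi_cR(\chi_c)=\chi_c^2S(\chi_c)$. Since $x^2S(x)$ increases, we can fix $\varepsilon>0$ and $\nu_0<\chi_c$, depending only on $\alpha,c,\Gamma$, such that $\nu\le\nu_0$.

By (8) and (18), inequality (14) holds for convex combinations of $s(0),\dots,s(t-1)$, with $\mu=S(\nu_0)-(1+\Gamma)\beta\nu_0>0$. Also $|q(0)|-\phi^*q(0)\le2|\theta|$. Lemma 5 therefore gives the claimed bound for all $T\le t$.

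*Step 3: few frozen agents switch.* Put $x_T=\frac{T}{K+T}(\phi_T-\phi^*)\in\mathcal K_{T-1}$, with $x_0=0$. For $K\ge2$ and $T\le t$, Step 2 and the definition of $x_T$ give

$$\|x_T\|\le C\Big[\Big(\frac{\|\theta\|}{K+T}\Big)^{1/2}+(\log(K+T))^{-1/4}\Big],\qquad \|x_{T+1}-x_T\|\le\frac4{K+T+1}.$$

The variables $X_T=Zx_T$ are Gaussian. Telescoping $X_T^6$ and using Cauchy–Schwarz,

$$\mathbb E\max_{T\le t}X_T^6\le C\sum_{T\le t}\frac{\|x_T\|^5}{K+T}\le C\big[\varepsilon_0^{5/2}+(\log K_0)^{-1/4}\big].$$

Now

$$\frac{q(T)}{K+T}=v+\frac{\theta}{K+T}-X_T-\pi\mathcal Bx_T .$$

At a point of $E_t$, let $T$ be the first time with $s(T)\ne\phi^*$, so that $q(T)v\le0$. At that point every $y\in\mathcal K_{T-1}$ satisfies $|\pi y|\le\|y\|$, because $\pi y$ equals $\operatorname{sgn}z$ times the last coordinate of $y$. By (8) this applies to $y=\mathcal Bx_T$. Hence on $E_t$,

$$0<|v|\le|\theta|/K+\max_{T\le t}|X_T|+C\max_{T\le t}\|x_T\|.$$

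The $L^2$ norm of the right side tends to zero as $\varepsilon_0\to0$ and $K_0\to\infty$, uniformly in $t$. Since $\mathbb P(0<|v|\le a)\to0$ as $a\to0$, suitable $\varepsilon_0$ and $K_0$ give $\mathbb P(E_t)\le\varepsilon$. This closes the induction. ∎

Both parts have a meaning at finite $N$. The state $\phi^*$ is the limit of iterating $\Phi$ from a constant, so it is a limit of values of expressions without seeds. A diagonal choice gives vectors $\phi^{*N}\simeq\phi^*$ and $v^N\simeq v$ that depend only on the disorder. If $\theta\ne0$ almost surely, then $Kv+\theta\ne0$ almost surely, and the proof of Theorem 1 also covers the start $Kv^N+(\theta(g_i))_i$. For this start, and for ordinary starts, the left side of (17) is the limit in probability of $\|\phi_T^N-\phi^{*N}\|_N^2$.

## 4. Statics without the ergodic ansatz

### 4.1 Classification of stationary states

We now show that, in a region containing all $\alpha\ge\alpha_c$, condition (9) follows from stationarity alone. Define

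$$\alpha_0=\frac{\alpha_*}{\sup_{x>0}\Theta(x)},\qquad \Theta(x)=x\Big[\frac c{1+x}+(1-c)\Big(1-\frac{\gamma^2x}4\Big)\Big]. \tag{19}$$

For $\Gamma=0$ the supremum is infinite and $\alpha_0=0$. For $0<\Gamma<1$ we have $\gamma^2/4<\Gamma$, so $\Theta(\chi_c)>\chi_cr(\chi_c)=\alpha_*/\alpha_c$ and $\alpha_0<\alpha_c$. For $\Gamma=1$, the function $\Theta(x)=xr(x)$ is maximal at $\chi_c$ by (12), so $\alpha_0=\alpha_c$.

**Theorem 4.** *(a) If $\alpha\ge\alpha_c$, every sequence of states with $\Delta(\phi^n)\to0$ converges to $\phi^*$. In particular $\phi^*$ is the only stationary state.*

*(b) If $\alpha_0\le\alpha<\alpha_c$, the infimum of $\Delta$ over all states is positive.*

*Proof.* Let $\alpha\ge\alpha_0$. By Theorem 2, it suffices to show that any sequence with $\Delta(\phi^n)\to0$ has a subsequence satisfying (13).

*Step 1: a lower bound on the gap.* For a state $\phi$ put $\varrho=\|\tilde\phi\|$ and

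$$e=\tilde\phi/\varrho,\qquad k_j=-V_j^*e,\qquad n_0=\sqrt\beta\,e,\qquad n_1=\sqrt\kappa\,e-k_1,$$

$$y=\mathcal Be=\sqrt\kappa\,n_1+\beta e-\Gamma\sqrt\beta\,k_0.$$

Let $k=(k_0,k_1)$ and $n=(n_0,n_1)$, and write $|\cdot|$ for the Hilbert norms of these vectors. Then

$$Ze=V_0n_0+V_1n_1,\qquad \Pi e=-(V_0k_0+V_1k_1),\qquad u(\phi)=-\varrho(Ze+\pi y).$$

We claim that

$$|k|^2\le\alpha_*,\qquad \Delta(\phi)/\varrho^2\ge\Xi:=|k||n|-\langle k,n\rangle-|y|+\langle y,e\rangle. \tag{20}$$

By continuity we may assume $0<\|\phi\|<1$. Choose $\zeta'$ with $Q(\zeta')=\|\phi\|^2$, and let $g\in\mathcal N$ have unit variance. The variable $\operatorname{cl}(g/\zeta')$ maximises $ag-\zeta'a^2/2$ pointwise over $|a|\le1$, and it has the same norm as $\phi$. Therefore

$$\langle\phi,g\rangle\le\langle\operatorname{cl}(g/\zeta'),g\rangle=p(\zeta')/\zeta'.$$

So $\varrho|k|=\|\Pi\phi\|\le p(\zeta')/\zeta'$, and (10) gives the first inequality.

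For the second, take $g=-Ze/|n|$ and $\phi'=\operatorname{cl}(g/\zeta')$. Then

$$\Delta(\phi)/\varrho\ge-\langle\phi',Ze\rangle+\langle\phi,Ze\rangle-\langle\tilde\phi',y\rangle+\langle\tilde\phi,y\rangle.$$

Each of the four terms is at least $\varrho$ times the corresponding term of $\Xi$. This proves (20).

Along a subsequence, the Gram matrices of $e,k_0,k_1$ converge. Realise the limit by vectors in $\mathbb R^3$, for which we keep the same notation. They satisfy $|e|=1$, $|k|^2\le\alpha_*$ and $\Xi\le0$.

*Step 2: use of $\alpha\ge\alpha_0$.* Put $b=\sqrt\beta|k_0|$, and choose $x>0$ with $\alpha\Theta(x)\ge\alpha_*$. We have $|n|^2\ge\beta+(\sqrt\kappa-|k_1|)^2$. Minimising over $|k_0|$ and $|k_1|$ gives

$$|n|^2-\gamma b+\frac{|k|^2}x\ge\beta+\frac\kappa{1+x}-\frac{\gamma^2\beta x}4=\frac{\alpha\Theta(x)}x\ge\frac{|k|^2}x .$$

Hence $|n|^2\ge\gamma b$. It follows that $|n|^2>\Gamma b$: use $\gamma>\Gamma$ if $\Gamma b>0$, and $|n|^2\ge\beta$ otherwise.

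*Step 3: splitting $\Xi$ into non-negative terms.* Write $y=y_0+y_1$, where

$$y_0=|n|^2e-\Gamma\sqrt\beta\,k_0,\qquad y_1=\sqrt\kappa\,n_1-|n_1|^2e .$$

From $k_1=\sqrt\kappa e-n_1$ we get $|y_1|=|k_1||n_1|$ and $\langle y_1,e\rangle=\langle k_1,n_1\rangle$. With $d=|k_0||n_0|-\langle k_0,n_0\rangle\ge0$, this gives

$$\Xi=\big(|k||n|-|k_0||n_0|-|k_1||n_1|\big)+\big(|y_0|+|y_1|-|y|\big)+\big(d+\langle y_0,e\rangle-|y_0|\big). \tag{21}$$

The first two brackets are non-negative, by the Cauchy–Schwarz and triangle inequalities. For the third, note that

$$\langle y_0,e\rangle=|n|^2-\Gamma b+\Gamma d>0,\qquad |y_0|^2=(|n|^2-\Gamma b)^2+2\Gamma|n|^2d .$$

Therefore

$$(d+\langle y_0,e\rangle)^2-|y_0|^2=2d\,(|n|^2-\gamma b)+(1+\Gamma)^2d^2 .$$

By Step 2, the third bracket is non-negative and vanishes only if $d=0$.

*Step 4: the case of equality.* Since $\Xi\le0$, all three brackets vanish. The third shows that $k_0$ is a non-negative multiple of $e$, and that $y_0$ is a positive multiple. The second then shows that $y_1$ is a non-negative multiple of $e$.

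If $\kappa=0$, this forces $n_1=k_1=0$. If $\kappa>0$, then $\sqrt\kappa n_1=y_1+|n_1|^2e$ is a non-negative multiple of $e$. So is $k_1=\sqrt\kappa e-n_1$, because $\langle k_1,n_1\rangle=\langle y_1,e\rangle\ge0$.

The first bracket now gives $k=\chi n$ for some $\chi\ge0$. Consequently $y=R(\chi)e$, with $R(\chi)=|y_0|+|y_1|>0$. For the original states, $\|\Pi e+\chi Ze\|=|k-\chi n|$ tends to zero along the subsequence. This is (13). ∎

### 4.2 Symmetric dilution and the AT-line

**Theorem 5.** *If $\Gamma=1$ and $\alpha\ge\alpha_c$, every run satisfies $\phi_T\to\phi^*$ and $q(T)/T\to v$ in $\mathcal H$.*

*Proof.* For $\Gamma=1$ the restriction of $\mathcal J$ to $\mathcal H$ is self-adjoint. The function $H(\phi)=\frac12\langle\phi,\mathcal J\phi\rangle-\langle\phi,u(0)\rangle$ is then bounded on states and has gradient $-u(\phi)$. We have

$$\phi_{T+1}-\phi_T=\frac{s(T)-\phi_T}{T+1},\qquad \langle s(T)-\phi_T,u(\phi_T)\rangle\ge\Delta(\phi_T)-\frac{2\|q(0)\|}T .$$

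Hence

$$H(\phi_{T+1})\le H(\phi_T)-\frac{\Delta(\phi_T)}{T+1}+\frac{C(1+\|q(0)\|)}{T^2},$$

and $\sum_T\Delta(\phi_T)/T<\infty$.

The increments of $\Delta(\phi_T)$ are at most $C/T$. A value $\Delta(\phi_T)\ge\varepsilon$ would therefore keep the gap above $\varepsilon/2$ for a time proportional to $T$, adding a fixed amount to the tail of the series. So $\Delta(\phi_T)\to0$, and Theorem 4(a) applies. Finally $q(T)/T=q(0)/T+u(\phi_T)\to v$. ∎

### 4.3 Asymmetric dilution and ageing

**Theorem 6.** *Let $\Gamma<1$ and $\alpha_0\le\alpha<\alpha_c$. There are $a,h_0>0$ such that, for every run and every $0<h\le h_0$,*

$$\liminf_{T\to\infty}\|\phi_{\lceil(1+h)T\rceil}-\phi_T\|\ge ah .$$

*Proof.* Insert the positive lower bound on $\Delta$ from Theorem 4(b) into Lemma 3, and take $h_0$ small. ∎

The same distance is always at most $2h+2/T$. In this region the time averages therefore keep moving, on a time scale proportional to the age of the game.

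## 5. Phase diagram and discussion

In our notation, the MO condition of [5] and the condition (1) read

$$\text{MO-line:}\quad S(\chi)=2\Gamma\beta\chi,\qquad\qquad \alpha=\alpha_c:\quad S(\chi)=(1+\Gamma)\beta\chi .$$

For $\Gamma=1$ both give the AT-line of [5]. Theorems 2 and 5 show that this line is exactly the threshold for convergence to an ergodic state.

For $0<\Gamma<1$ the MO condition has the larger root, so $\alpha_{\rm MO}<\alpha_c$ by Lemma 4. The strip between the two lines was assigned to the ergodic phase in [5], but it contains no ergodic state. For example, solving the scalar equations numerically at $c=\Gamma=1/2$ gives

$$\alpha_0\approx0.26,\qquad \alpha_{\rm MO}\approx0.38,\qquad \alpha_c\approx0.71,\qquad \alpha_1\approx0.99 .$$

For $\Gamma=0$ the MO condition has no root. There is nevertheless a transition at $\alpha_c>0$, and every run ages for all $0<\alpha<\alpha_c$. We do not estimate the constant $a$ in Theorem 6. The motion may be slow, which would be compatible with the good numerical fits reported in [5].

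At extreme dilution the lines take the simple form

$$\alpha_c=(1+\Gamma)^2\alpha_*,\qquad \alpha_0=\Gamma^2\alpha_c .$$

For $c=\Gamma=0$ we have in addition $\alpha_1=\alpha_c$, so convergence is decided for every $\alpha\ne\alpha_*$. In terms of the original game (2), take any ordinary start and a small $h>0$. The limit in probability

$$\lim_{N\to\infty}\frac1N\sum_i\big(\phi^N_{\lceil(1+h)T\rceil,i}-\phi^N_{T,i}\big)^2$$

tends to zero as $T\to\infty$ if $\alpha>\alpha_*$. It stays bounded away from zero if $\alpha<\alpha_*$.

The order of limits matters. At finite $N$, Brouwer's theorem always provides a vector with zero gap. Theorem 4 concerns states in $\mathcal H$, which include everything the game reaches from an ordinary start in a time independent of $N$. It does not count the other equilibria of a finite sample.

## 6. Conclusions

We have proved the effective agent description of the dilute batch MG. For every $c\in[0,1)$ and $\Gamma\in[0,1]$, we have determined where the limiting game has an ergodic state. Above the line (1) this state is the unique stationary state and is stable against small kicks independent of the disorder. Below the line it does not exist. Any asymmetry separates (1) from the MO-line and opens a region in which no run settles.

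Three questions remain open. For $\Gamma<1$ and $\alpha_c\le\alpha\le\alpha_1$, we have shown that time averages can converge only to $\phi^*$, but not that they converge from every ordinary start. For $\alpha<\alpha_0$, we exclude ergodic states but do not describe the long-time behaviour. Times that grow with $N$ at a prescribed rate are not covered.

## References

[1] D. Challet and Y.-C. Zhang, Physica A 246 (1997) 407.

[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. 84 (2000) 1824.

[3] J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E 63 (2001) 056121.

[4] J. A. F. Heimel and A. De Martino, *Broken ergodicity and memory in the minority game*, arXiv:cond-mat/0108066.

[5] T. Galla, *Statistical mechanics of dilute batch minority games with random external information*, arXiv:cond-mat/0406158.

[6] T. Galla, *Dynamics of random replicators with Hebbian interactions*, arXiv:cond-mat/0507473.

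[7] M. Opper and S. Diederich, Phys. Rev. Lett. 69 (1992) 1616.

[8] T. Arnoulx de Pirey and G. Bunin, *Aging by near-extinctions in many-variable interacting populations*, arXiv:2206.15229.

[9] G. Yang, *Tensor Programs III: Neural matrix laws*, arXiv:2009.10685.

[10] M. Bayati, M. Lelarge and A. Montanari, Ann. Appl. Probab. 25 (2015) 753.

[11] M. Celentano, C. Cheng and A. Montanari, *The high-dimensional asymptotics of first order methods with random data*, arXiv:2112.07572.

[12] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, *Universality of first-order methods on random and deterministic matrices*, arXiv:2604.11729.

[13] Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, *Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model*, arXiv:2607.10102.

[14] C. Jones and L. Pesenti, *Fourier analysis of iterative algorithms*, arXiv:2404.07881.

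[15] E. Bolthausen, Commun. Math. Phys. 325 (2014) 333.

[16] D. Monderer and L. S. Shapley, J. Econ. Theory 68 (1996) 258.

[17] M. Hough, *Convergence of the Frank-Wolfe algorithm for monotone variational inequalities*, arXiv:2603.12104.

[18] P. Mertikopoulos and Z. Zhou, Math. Program. 173 (2019) 465.

[19] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab. 44 (2016) 2479.
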